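\documentclass{article}

\usepackage{booktabs}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[inline]{enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Minimax Classification \\ with Smoothly Encoded Privileged Information \\
by Two-Way Labeling Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In \textit{learning using privileged information}, a teacher turns features available only during training into soft labels for a student.
The usual explanation of why this helps requires the teacher to learn faster than the student.
We show that this is unnecessary in a nonparametric model where the privileged information is an unknown smooth encoding of a soft label and of nuisance variables independent of the input.
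The input has a density bounded above and below on a $d$-dimensional cube, and the soft label is an $\alpha$-H\"older function of it with a nondegenerate convex range.
The privileged information has dimension $d^*$, and the encoding and the teacher are $\beta$-H\"older, with $\beta\ge\alpha$ and $\beta>1$.
We determine the minimax excess log loss up to constant factors.
If the latent function of the classifier is a scalar soft label that can be decoded with mean squared error $\tau^2\le1$, the rate from $n$ examples is
\[
\Big(\frac{\tau^2+n^{-2\beta/d^*}}{n}\Big)^{\frac{2\alpha}{2\alpha+d}}
+n^{-\frac{2\alpha}{d}}+n^{-\frac{2\beta}{2\beta+1}}.
\]
The teacher thus enters multiplicatively, and through its \textit{noiseless} rate.
For $\tau=0$ and $d\ge2$, the gain over hard labels is polynomial for every $d^*$, without unlabeled data.
The optimal learner uses the inputs to train the teacher.
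For $\tau=0$, $\alpha\ge2$, $d\ge2$ and large $d^*$, we also prove that a polynomial factor is lost if the teacher is trained on a separate sample without inputs and reports soft labels of limited precision.
\end{abstract}

\section{Introduction}

\textit{Learning using privileged information}~\cite{vapnik} asks how a classifier can profit from features that accompany the training examples but are missing at test time.
SVM+~\cite{vapnik} uses such features to model slack variables, and GPC+~\cite{gpcplus} uses them to model label noise.
Generalized distillation~\cite{lopez} trains a teacher on them and passes its soft labels to a student.
Kamesawa, Sato and Sugiyama~\cite{kamesawa} recast this as transfer learning from a soft-labeling task to a hard-labeling task, in the soft-label-transferred Gaussian process (SLT-GP).
Their analysis concerns the marginal likelihood.
It leaves open how many examples the transfer can save when the soft labels must themselves be learned.

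The prevailing answer is that the teacher needs to have the easier problem.
The arguments in~\cite{pechyony,lopez} assume a teacher of small capacity, and their scope has been questioned~\cite{sharoni,provodin}.
Xia and Wainwright~\cite{xia} bound the error of the student by the rate for a fully labeled sample plus a smoothed error of the teacher.
This explains gains from unlabeled data, but the bound never falls below the fully labeled rate.
Soft labels have also been studied as a means of variance reduction~\cite{menon,dao,xie}, and the value of privileged information has been measured in PAC-Bayesian terms~\cite{bokov}.
To our knowledge, none of these analyses gives a minimax rate when the teacher has the harder nonparametric problem.

We obtain such a rate in a model suggested by the formulation and experiments of~\cite{kamesawa}.
An input $x\in[0,1]^d$ has a soft label $s\in\R^r$, and the privileged information $x^*\in\R^{d^*}$ is an unknown smooth mixture of $s$ with nuisance variables independent of $x$.
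Functions of the input have smoothness $\alpha$, while the encoding and the teacher have smoothness $\beta\ge\alpha$, $\beta>1$.
Under regularity conditions on the input density and the range of $s$, Theorem~\ref{thm:main} gives matching upper and lower bounds with no logarithmic gap.
The bounds cover noisy encodings and dissimilar tasks, and one learner attains them without knowing the size of either defect.

Two effects determine the answer.
First, the part of the teacher's error that is predictable from $x$ is a distortion of $s$, which few hard labels suffice to undo.
The rest is noise, which the student averages out.
Second, the teacher can be trained against the student instead of the hard labels.
This reduces its noise from the classical regression rate $n^{-2\beta/(2\beta+d^*)}$ to the interpolation rate $n^{-2\beta/d^*}$.
Theorem~\ref{thm:oneway} shows that a natural class of one-way procedures cannot reproduce the second effect.
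Table~\ref{tab:comparison} compares the exponents.

\begin{table}
\centering
\caption{Exponents $e$ in the rate $n^{-e}$, with $\gamma=2\alpha/(2\alpha+d)$.
The first row is the classical regression rate for the teacher's class.
The other rows refer to the model of Section~\ref{sec:model} with $r=1$, $\tau=\kappa=0$ and all examples labeled.
The third row needs the conditions of Theorem~\ref{thm:oneway}.
The example is $\alpha=\beta=2$, $d=4$, $d^*=8$.}\label{tab:comparison}
\makebox[\linewidth]{
\begin{tabular}{lcc}
\toprule
& Exponent & Example\\
\midrule
Teacher's class from hard labels & $\frac{2\beta}{2\beta+d^*}$ & $1/3$\\[3pt]
Student from hard labels & $\gamma$ & $1/2$\\[3pt]
One-way transfer (Theorem~\ref{thm:oneway}) & at most $\gamma\big(1+\frac{2\beta}{2\beta+d^*-1}\big)$ & $\le15/22$\\[3pt]
Optimal transfer (Theorem~\ref{thm:main}) &
$\min\big\{\gamma\big(1+\frac{2\beta}{d^*}\big),\frac{2\alpha}{d},\frac{2\beta}{2\beta+1}\big\}$ & $3/4$\\
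\bottomrule
\end{tabular}}
\end{table}

Several ingredients have precedents.
The closest one for the first effect is due to Dong et al.~\cite{dong}, who found a product of teacher and student terms in the variance of two-stage least squares with Gaussian features.
Rates for linear canonical correlation analysis also improve as the correlation approaches one~\cite{ma}.
Fitting two views to agree is an idea from alternating conditional expectations~\cite{ace} and multi-view regression~\cite{kakade}, and Wang~\cite{wang} applied it to privileged information.
Models with shared and nuisance variables are known to be identifiable up to an invertible map~\cite{kugelgen,lyu}.
Reserving the labels for a low-dimensional last step appears in~\cite{lee,xu}.
Regression rates that interpolate between noisy and noiseless data are studied in~\cite{devore}, and random nuisance functions are used for lower bounds under random design in~\cite{shen}.
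Our contribution is the sharp rate for the whole problem, with the encoding, the teacher and the student all unknown, and the separation from one-way transfer.

\section{Proposed formulation}\label{sec:model}

This section defines the model. Section~\ref{sec:algorithm} constructs a learner for it.

\subsection{Preliminary}

We have $n$ independent copies $(x_i,y_i,x_i^*)$ of a triple
$(x,y,x^*)\in[0,1]^d\times\{+1,-1\}\times[-1,1]^{d^*}$.
The hard label is observed for the first $m\le n$ of them.
The usual setting is $m=n$.
A learner returns a latent function $\hat f$ of $x$ alone.

Let $C^a(B)$ be the set of functions whose partial derivatives of order at most $\lceil a\rceil-1$ are bounded by $B$, and whose derivatives of that order are H\"older with exponent $a-\lceil a\rceil+1$ and constant $B$.
Domains are convex, and the definition applies coordinatewise to vector-valued functions.
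Throughout, we fix
\[
1\le r\le\min\{d,d^*\},\quad 0<\alpha\le\beta,\quad \beta>1,\quad L\ge2,
\quad \gamma=\frac{2\alpha}{2\alpha+d}.
\]
All constants, including those in $\lesssim$ and $\asymp$, depend only on $(\alpha,\beta,d,d^*,r,L)$.
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm under the law of $x$, and $e_j$ for the $j$th unit vector.

We use two standard facts about H\"older classes.
If $a\le\beta$, $F\in C^\beta(B)$ and $G\in C^a(B)$, then $F\circ G\in C^a(B')$, where $B'$ depends only on $B$, the exponents and the dimensions.
If $b\in C^\beta(c)$ on $\R^{d^*}$ and $c$ is small, then $z\mapsto z+b(z)e_1$ is a bijection whose inverse differs from the identity by an element of $C^\beta(Cc)$.

\subsection{Soft labels}

For $\tau,\kappa\in[0,1]$, the class $\mathcal P(\tau,\kappa)$ consists of the distributions satisfying (A1)--(A4) below.
The first three conditions describe the two kinds of labels and the privileged information.
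\begin{enumerate}[label={(A\arabic*)}]
\item The input has a density between $1/L$ and $L$, and
$\eta(x):=p(y=1|x)=\Phi(f_T(x))$ with $f_T\in C^\alpha(L)$.
Here $\Phi$ is the standard normal distribution function.
\item The soft label is $s=f_S(x)\in\R^r$, where $f_S\in C^\alpha(L)$.
The range $J$ of $f_S$ is convex and contains a ball of radius $1/L$.
\item We have $x^*=\Gamma(s,u)$, where $u$ is independent of $x$ and
$\Gamma(\cdot,u):J\to[-1,1]^{d^*}$ is in $C^\beta(L)$ for every $u$.
Some teacher $g:[-1,1]^{d^*}\to\R^r$ in $C^\beta(L)$ satisfies $\E|g(x^*)-s|^2\le\tau^2$.
\end{enumerate}
The nuisance variable $u$ may take values in any measurable space, and $y$ may depend on it.
For instance, $s$ could list the findings visible in a medical image, $x^*$ could be a report on them, and $u$ the habits and mistakes of its writer.
For $r=1$ the range is automatically convex, so (A2) only excludes nearly constant soft labels.

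\subsection{Soft-to-hard labeling transfer}

The last condition relates the source task to the target task.
\begin{enumerate}[label={(A\arabic*)},start=4]
\item Some $\chi\in C^\beta(L)$ on $J$ satisfies $\|f_T-\chi\circ f_S\|\le\kappa$.
\end{enumerate}
The parameter $\kappa$ plays the role of the task similarity $\rho$ of SLT-GP, whose prior with kernel $k$ has $\E(f_T(x)-f_S(x))^2=2(1-\rho)k(x,x)$.
Several synthetic datasets in~\cite{kamesawa} have the form $x^*=\Gamma(s,u)$ with $\Gamma$ linear: $x^*$ is the latent value, a contaminated latent value, or the relevant coordinates of $x$.
In our model, $f_T$, $f_S$, $\Gamma$, $g$, $\chi$ and the laws of $x$ and $u$ are all unknown.

As in~\cite{kamesawa}, we use the negative log likelihood loss. The excess risk is
\[
\mathcal E(f)=\E[-\log\Phi(yf(x))]-\E[-\log\Phi(yf_T(x))].
\]
It is an average Kullback--Leibler divergence between Bernoulli laws. Hence
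\begin{equation}\label{eq:kl}
2\|\Phi\circ f-\eta\|^2\le\mathcal E(f)\lesssim\|\Phi\circ f-\eta\|^2,
\end{equation}
where the first inequality always holds and the second holds if $|f|\le L$.

\section{Learning algorithm}\label{sec:algorithm}

Take disjoint blocks $D_1,D_2$ of $\lfloor n/4\rfloor$ examples each and $D_3,D_4$ of $\lfloor m/4\rfloor$ labeled examples each.
The hard labels in $D_1$ and $D_2$ are not used.
By \textit{FW regression} on a finite-dimensional space of functions we mean the variant of least squares due to Forster and Warmuth~\cite{fw}.
We need only its guarantee, stated as Theorem~\ref{thm:fw}.

\subsection{Training the teacher against the student}

Let $\delta>0$ be a small constant, specified in Section~\ref{sec:bound}.
Choose a finite set $\mathcal A$ of $\R^r$-valued functions in $C^\alpha(L)$ such that every function in that class is within $\delta$ of one of them in supremum norm.
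The size of $\mathcal A$ does not depend on $n$.
For each \textit{anchor} $a\in\mathcal A$, let $(\hat g_a,\hat h_a)$ solve the convex problem
\begin{equation}\label{eq:match}
\begin{gathered}
\text{minimize }\sum_{i\in D_1}|g'(x_i^*)-h(x_i)|^2\\
\text{over } g'\in C^\beta(L),\ h\in C^\alpha(L)\text{ with }\sup_x|h(x)-a(x)|\le\delta.
\end{gathered}
\end{equation}
The feasible set is compact, so a minimizer exists.
An anchor near $f_S$ prevents the two functions from agreeing on a constant.

\subsection{Predicting soft labels}\label{subsec:soft}

For each anchor, compute the soft labels $\hat g_a(x_i^*)$ on $D_2$ and regress each coordinate on $x_i$.
We use a piecewise polynomial estimator that selects its resolution from the data and is defined in Appendix~\ref{app:regression}.
Call the result $\hat\mu_a:[0,1]^d\to[-L,L]^r$.

\subsection{Inference}

On $D_3$, apply FW regression to the responses $\ind\{y_i=1\}$, using piecewise polynomials of degree less than $\alpha$ on $\lceil m^{1/(2\alpha+d)}\rceil^d$ equal cubes.
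This gives a baseline $\hat\eta_0$ that ignores the privileged information.

Next, divide $[-L,L]^r$ into $k^r$ equal cubes, where $k=\lceil m^{1/(2\beta+r)}\rceil$.
Let $\mathcal V$ be the space of piecewise polynomials of degree less than $\beta$ on this partition.
On $D_4$, apply FW regression to $\ind\{y_i=1\}$ on the span of
\begin{equation}\label{eq:span}
\{\hat\eta_0\}\cup\{v\circ\hat\mu_a: v\in\mathcal V,\ a\in\mathcal A\}.
\end{equation}
Clip the result to $[\Phi(-L),\Phi(L)]$ to obtain $\hat\eta$, and return $\hat f=\Phi^{-1}\circ\hat\eta$.

\section{Minimax bound}\label{sec:bound}

We now show that this learner is optimal up to a constant factor.

\begin{theorem}\label{thm:main}
There is a constant $\tau_0>0$ with the following property.
Let $8\le m\le n$ and $\tau,\kappa\in[0,1]$, and suppose that $m=n$ or $\tau\le\tau_0$. Then
\begin{multline}\label{eq:main}
\inf_{\hat f}\sup_{\mathcal P(\tau,\kappa)}\E\,\mathcal E(\hat f)\asymp
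\Big(\frac{\tau^2+n^{-2\beta/d^*}}{n}\Big)^{\gamma}+n^{-2\alpha/d}\\
+m^{-2\beta/(2\beta+r)}+\min\{\kappa^2,m^{-\gamma}\}.
\end{multline}
The learner of Section~\ref{sec:algorithm}, which uses neither $\tau$ nor $\kappa$, attains this rate.
Under (A1) alone it satisfies $\E\,\mathcal E(\hat f)\lesssim m^{-\gamma}$.
Every learner that ignores the privileged information has risk $\gtrsim n^{-\gamma}$ on some member of $\mathcal P(0,0)$.
\end{theorem}

The first term in~\eqref{eq:main} is the cost of regression on soft labels with noise variance $\tau^2+n^{-2\beta/d^*}$.
The second is the cost of interpolating exact soft labels.
The third is the cost of converting soft labels into class probabilities, and the fourth is the cost of dissimilar tasks.

Suppose that $m=n$, $\kappa=0$ and $r<d$.
If $\tau=0$, all three remaining exponents exceed $\gamma$.
The gain is then polynomial however large $d^*$ is, although the classical exponent for the teacher's class tends to zero as $d^*$ grows.
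If $\tau>0$ is fixed, the exponent is $\gamma$, and each example is asymptotically worth order $\tau^{-2}$ examples without privileged information.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}: upper bound.}
We rely on the following published result.

\begin{theorem}[\cite{fw}]\label{thm:fw}
Let $(x,t)$ have any distribution with $|t|\le B$, and put $\mu(x)=\E[t|x]$.
Let $\mathcal W$ be a linear space of functions of dimension $p$.
FW regression on $\mathcal W$ from $N$ independent examples satisfies
\[
\E\|\hat\mu-\mu\|^2\le\inf_{w\in\mathcal W}\|w-\mu\|^2+\frac{2B^2p}{N}.
\]
\end{theorem}

Taylor approximation and Theorem~\ref{thm:fw} give $\E\|\hat\eta_0-\eta\|^2\lesssim m^{-\gamma}$.
The span of~\eqref{eq:span} is independent of $D_4$ and has dimension $\lesssim k^r$.
By~\eqref{eq:kl}, for every fixed $a\in\mathcal A$,
\begin{equation}\label{eq:oracle}
\E\,\mathcal E(\hat f)\lesssim m^{-2\beta/(2\beta+r)}
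+\min\Big\{m^{-\gamma},\ \E\inf_{v\in\mathcal V}\|v\circ\hat\mu_a-\eta\|^2\Big\}.
\end{equation}
Since $2\beta/(2\beta+r)\ge\gamma$, this proves the bound under (A1) alone.
It also settles the case $m=n$, $\tau>\tau_0$.
We may therefore assume $\tau\le\tau_0$, and also that $n$ exceeds a large constant.

Two lemmas control the last term of~\eqref{eq:oracle}.
The first says that agreement on the sample generalizes at the noiseless rates. Put
\[
\omega_n=n^{-2\beta/d^*}+n^{-2\alpha/d}+\frac{\log n}{n}.
\]

\begin{lemma}\label{lem:agree}
With probability at least $1-1/n$, all $\R^r$-valued $g'\in C^\beta(L)$ and $h\in C^\alpha(L)$ satisfy
\[
\E|g'(x^*)-h(x)|^2\lesssim\frac1{|D_1|}\sum_{i\in D_1}|g'(x_i^*)-h(x_i)|^2+\omega_n.
\]
\end{lemma}

The second says that a teacher may have an error of small constant size.
Only its conditional variance affects the rate.

\begin{lemma}\label{lem:transfer}
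Assume (A1)--(A4). There is a constant $\delta_0>0$ such that the following holds.
Let $g'\in C^\beta(L)$ be fixed, with
\[
\E|g'(x^*)-s|^2\le\delta_0^2,\qquad
\E\big|g'(x^*)-\E[g'(x^*)|x]\big|^2\le\sigma^2.
\]
Let $\hat\mu$ be obtained from the soft labels $g'(x_i^*)$ as in Section~\ref{subsec:soft}. Then
\[
\E\inf_{v\in\mathcal V}\|v\circ\hat\mu-\eta\|^2\lesssim
\Big(\frac{\sigma^2}{n}\Big)^\gamma+n^{-2\alpha/d}+\frac{\log n}{n}+k^{-2\beta}+\kappa^2.
\]
\end{lemma}

The lemmas are proved in Appendices~\ref{app:agree} and~\ref{app:transfer}.
Set $\delta=\delta_0/4$ and take an anchor $a$ within $\delta$ of $f_S$.
The pair $(g,f_S)$ is feasible in~\eqref{eq:match}.
By Bernstein's inequality, its average loss on $D_1$ is $\lesssim\tau^2+(\log n)/n$ with probability at least $1-1/n$.
Thus, by Lemma~\ref{lem:agree}, with probability at least $1-2/n$,
\[
\sigma^2:=\E\big[|\hat g_a(x^*)-\hat h_a(x)|^2\,\big|\,D_1\big]\lesssim\tau^2+\omega_n.
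\]
Choose $\tau_0$ so that this implies $\sigma\le\delta_0/2$ for large $n$.
As $|\hat h_a-f_S|\le2\delta$, the teacher $\hat g_a$ then satisfies the first condition of Lemma~\ref{lem:transfer}.
It satisfies the second because the conditional mean predicts $\hat g_a(x^*)$ at least as well as $\hat h_a$ does.

Apply Lemma~\ref{lem:transfer} conditionally on $D_1$.
The exceptional event contributes at most $2/n$, since $0\in\mathcal V$.
For every $t\ge0$,
\begin{equation}\label{eq:young}
(t/n)^\gamma=t^\gamma(n^{-2\alpha/d})^{1-\gamma}\le t+n^{-2\alpha/d}.
\end{equation}
We use this for the last two terms of $\omega_n$.
Both $k^{-2\beta}$ and $(\log n)/n$ are $\lesssim m^{-2\beta/(2\beta+r)}$.
Substitution into~\eqref{eq:oracle} gives the upper bound in~\eqref{eq:main}. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}: lower bound.}
It suffices to bound the risk below by each term separately.
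In all constructions, $x$ is uniform and $y$ is independent of $x^*$ given $x$.
Let $f_0(x)=(x_1-\frac12,\ldots,x_r-\frac12)$, where subscripts now denote coordinates.

Fix a smooth nonzero $\phi:\R^d\to[0,1]$ supported in $(0,1)^d$.
Let $K$ be a multiple of $4$.
For each grid cube $Q$ of side $1/K$ in the slab $\frac14\le x_1\le\frac34$, let $\phi_Q$ be $\phi$ rescaled to $Q$.
For bits $w=(w_Q)$, put
\[
\varphi_w=\varepsilon\sum_Qw_Q\phi_Q,\qquad \varepsilon\le cK^{-\alpha}.
\]
For a small constant $c$, we have $\varphi_w\in C^\alpha(1)$ and $\varepsilon\le1/8$.
Call $w,w'$ \textit{neighbors} if they differ in one bit.
Suppose that $f_T$ is $\varphi_w$ plus a fixed bounded function, and that the sample laws under any two neighbors have total variation distance at most $1/2$.
Assouad's lemma~\cite{tsybakov} and~\eqref{eq:kl} then give a risk $\gtrsim\varepsilon^2$ for some $w$.
This also applies when the sample laws are averaged over a random encoding drawn independently of $w$.

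Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.
Total variation is at most $H$, and $H^2$ is jointly convex and subadditive over products.
Let $\lambda(t)=\cos^2(\pi t/2)\ind\{|t|\le1\}$.
Since $\sqrt\lambda$ is absolutely continuous, a variable $\xi$ with density $\lambda$ satisfies
\begin{equation}\label{eq:shift}
H^2\big(\mathrm{law}(a\xi),\mathrm{law}(a\xi+\Delta)\big)
\le\frac{\Delta^2}{a^2}\int\big((\sqrt\lambda)'\big)^2\lesssim\frac{\Delta^2}{a^2}.
\end{equation}
A hard label in the cube where two neighbors differ contributes $O(\varepsilon^2)$ to $H^2$.

\textit{Dissimilar tasks.}
Take $f_S=f_0$, $x^*=(s,0)$, $\chi=0$ and $f_T=\varphi_w$.
Only the hard labels depend on $w$, so $H^2\lesssim mK^{-d}\varepsilon^2$.
The choice $K\asymp m^{1/(2\alpha+d)}$, $\varepsilon=c\min\{\kappa,K^{-\alpha}\}$ gives the term $\min\{\kappa^2,m^{-\gamma}\}$.

\textit{Conversion to probabilities.}
Keep $f_S$ and $x^*$, and build $f_T=\varphi_w$ on the first $r$ coordinates with $(r,\beta)$ in place of $(d,\alpha)$.
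Then (A4) holds with $\kappa=0$, and (A1) holds because $\alpha\le\beta$.
The choice $K\asymp m^{1/(2\beta+r)}$, $\varepsilon=cK^{-\beta}$ gives the term $m^{-2\beta/(2\beta+r)}$.

In the remaining constructions,
\begin{equation}\label{eq:family}
f_S=f_0+\varphi_we_1,\qquad f_T=e_1^\top f_S,\qquad\varepsilon=cK^{-\alpha}.
\end{equation}
Here $J=[-\frac12,\frac12]^r$ and $\kappa=0$.

\textit{Interpolation.}
Take $x^*=(s,0)$ and $K\asymp n^{1/d}$ with $K^d\ge2n$.
A given cube contains no example with probability at least $1/2$.
This gives the term $n^{-2\alpha/d}$.
If $x^*$ is ignored, the same family has $H^2\lesssim nK^{-d}\varepsilon^2$, and $K\asymp n^{1/(2\alpha+d)}$ proves the last assertion of the theorem.

\textit{Noisy encoding.}
For $\tau>0$, take $x^*=(s+\frac\tau2\xi e_1,0)$ with a fresh $\xi\sim\lambda$ for each example.
By~\eqref{eq:shift}, $H^2\lesssim nK^{-d}\varepsilon^2/\tau^2$.
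The choice $K\asymp(n/\tau^2)^{1/(2\alpha+d)}$ gives $(\tau^2/n)^\gamma$.

\textit{Unknown encoding.}
It remains to obtain $(\sigma^2/n)^\gamma$ with $\sigma=n^{-\beta/d^*}$.
If $2\beta\ge d^*$ or $\sigma<n^{-\alpha/d}$, then~\eqref{eq:young} shows that this is dominated by the terms already obtained.
Otherwise let $K$ be the least multiple of $4$ with $K\ge(n/\sigma^2)^{1/(2\alpha+d)}$, so that $\varepsilon\le\sigma$.
The next lemma says that an exactly decodable encoding can imitate noise of size $\sigma$.

\begin{lemma}\label{lem:hidden}
Let $2\beta<d^*$ and $\varepsilon\le\sigma=n^{-\beta/d^*}$.
There is a random encoding, independent of $w$, every realization of which satisfies (A3) with $\tau=0$, such that the averaged sample laws under neighbors in~\eqref{eq:family} have
$H^2\lesssim nK^{-d}\varepsilon^2/\sigma^2$.
\end{lemma}

Lemma~\ref{lem:hidden} is proved in Appendix~\ref{app:hidden}.
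Its bound is $O(c^2)$ for our $K$.
For small $c$, the risk is therefore $\gtrsim\varepsilon^2\asymp(\sigma^2/n)^\gamma$. \qed

\section{One-way transfer}

In generalized distillation and SLT-GP, the teacher sees only privileged information and hard labels.
We now ask what this restriction costs.
Some limit on the soft labels is needed, since one real number can encode all of $x^*$.

A \textit{one-way learner with $M$ levels} works as follows.
The teacher receives a sample $D^*$ of $n$ pairs $(x^*,y)$.
It constructs an arbitrary, possibly randomized, labeling rule $q$ from $[-1,1]^{d^*}$ to $\{1,\ldots,M\}$.
The student receives $D^*$, $q$ and $n$ fresh triples $(x,y,q(x^*))$, and may process them in any way.

\begin{theorem}\label{thm:oneway}
Let $r=1$, $2\le\alpha\le\beta$ and $d,d^*\ge2$, and put
\[
\gamma'=\gamma\Big(1+\frac{2\beta}{2\beta+d^*-1}\Big).
\]
Every one-way learner with $M\le n^{1-\gamma'}$ levels satisfies
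$\sup_{\mathcal P(0,0)}\E\,\mathcal E(\hat f)\gtrsim n^{-\gamma'}$.
\end{theorem}

We always have $\gamma'<\gamma(1+2\beta/d^*)$.
For large $d^*$, $\gamma'$ is also below $2\alpha/d$ and $2\beta/(2\beta+1)$, so one-way learners are polynomially slower than the learner of Section~\ref{sec:algorithm}.
For such $d^*$, the permitted precision is much finer than the classical accuracy $n^{-\beta/(2\beta+d^*)}$ of the teacher.
The theorem does not cover a teacher that labels its own training sample, as the one in SLT-GP does.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:oneway}.}
\textit{The family.}
Use only the cubes $Q$ in $\{\frac14\le x_1\le\frac34,\ x_2\le\frac12\}$, and let $\bar Q=Q+e_2/2$.
With $\varepsilon=cK^{-\alpha}$, set
\[
f_S(x)=f_T(x)=x_1-\tfrac12+\varepsilon\sum_Q\big(w_Q\phi_Q(x)+(1-w_Q)\phi_{\bar Q}(x)\big).
\]
Assouad's lemma applies as before.
Changing a bit amounts to exchanging two cubes, so the law of $(s,y)$ does not depend on $w$.
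As $\alpha\ge2$, we have $\partial_1f_S\in[\frac12,\frac32]$ and $|\partial_1^2f_S|\lesssim1$ for small $c$.
A change of variables in $x_1$ shows that $s$ has a density $p\ge2/3$ on $[-\frac12,\frac12]$ with $|p'|\lesssim1$.

Let $G=\lceil n^{1/(2\beta+d^*-1)}\rceil$, $N=G^{d^*-1}$ and $\sigma=G^{-\beta}$. Then
\begin{equation}\label{eq:sizes}
n\sigma^2\le N,\qquad(\sigma^2/n)^\gamma\asymp n^{-\gamma'}.
\end{equation}
Let $u$ be uniform on the $N$ points of $\{1/G,2/G,\ldots,1\}^{d^*-1}$.
Attach independent $\xi_v\sim\lambda$ to these points $v$, once for all examples.
Fix a smooth $\nu$ supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac38,\frac38]$, and define
\[
x^*=\big(s+c_1\sigma\xi_u\nu(s),\,u\big).
\]
Disjoint bumps of width $1/G$ around the grid points extend the perturbation to an element of $C^\beta(Cc_1)$ on $\R^{d^*}$.
For a small constant $c_1$, inverting this map gives (A3) with $\tau=0$.

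\textit{What the teacher learns.}
Given $u=v$, the pair $(x_1^*,y)$ has density
$p(\zeta(t))\Phi(y\zeta(t))\zeta'(t)$ on $[-\frac12,\frac12]\times\{\pm1\}$, where $\zeta$ is the inverse of $s\mapsto s+c_1\sigma\xi_v\nu(s)$.
The derivatives of $\zeta$ and $\zeta'$ in $\xi_v$ are $O(\sigma)$, and hence so is that of the log density.
The Fisher information of $D^*$ about $\xi_v$ is therefore $\lesssim n\sigma^2/N\le1$.
If $P(\xi,D^*)$ is the joint density, the product rule gives $\int(\partial_{\xi_v}\sqrt P)^2\lesssim1$.

The likelihood factorizes over $v$, so the $\xi_v$ remain independent given $D^*$.
Their posterior densities $\lambda_v$ satisfy, for every $\Delta$,
\begin{equation}\label{eq:posterior}
\E H^2\big(\lambda_v,\lambda_v(\cdot-\Delta)\big)
=\int\Big(\sqrt{P(\xi,D^*)}-\sqrt{P(\xi-\Delta e_v,D^*)}\Big)^2\lesssim\Delta^2.
\end{equation}

\textit{What a soft label reveals.}
For $|s|\le3/8$, the law of the reported label given $(s,\xi,q)$ is
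\[
\Lambda_s(j)=\frac1N\sum_vq(j\,|\,s+c_1\sigma\xi_v,\,v),
\]
where $q(j|\cdot)$ is the probability of reporting $j$.
Let $\bar\Lambda_s=\E[\Lambda_s|D^*,q]$.
Given $(D^*,q)$, the summands are independent and lie in $[0,1]$, so $\Lambda_s(j)$ has conditional variance at most $\bar\Lambda_s(j)/N$.
Bounding $H^2$ by the chi-square divergence gives $\E H^2(\Lambda_s,\bar\Lambda_s)\le M/N$.
Data processing and~\eqref{eq:posterior} give
$\E H^2(\bar\Lambda_s,\bar\Lambda_{s'})\lesssim(s-s')^2/\sigma^2$.
By the triangle inequality,
\[
\E H^2(\Lambda_s,\Lambda_{s'})\lesssim\frac{(s-s')^2}{\sigma^2}+\frac MN
\qquad(|s|,|s'|\le\tfrac38).
\]

\textit{Testing a bit.}
Reveal $\xi$ to the student as well.
The law of $(\xi,D^*,q)$ is the same for all $w$.
Neighbors differ on two cubes, where their soft labels lie in $[-\frac38,\frac38]$ and differ by at most $\varepsilon$.
Thus the laws of all the student's data satisfy
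\[
H^2\lesssim nK^{-d}\Big(\frac{\varepsilon^2}{\sigma^2}+\frac MN\Big).
\]
Let $K$ be the least multiple of $4$ with $K\ge A(n/\sigma^2)^{1/(2\alpha+d)}$, where $A\ge1$.
By~\eqref{eq:sizes} and $M\le n^{1-\gamma'}$, both terms are $O(A^{-d})$.
For a large constant $A$, Assouad's lemma gives a risk $\gtrsim\varepsilon^2\asymp n^{-\gamma'}$. \qed

\section{Conclusion}

For the smooth encoding model of Section~\ref{sec:model}, we have established three results.
\begin{enumerate*}[label={(\Alph*)}]
\item The minimax risk is given by~\eqref{eq:main}, in which the teacher's noiseless rate acts as a noise variance for the student.
\item One learner attains this risk without knowing the noise level or the task similarity, and it keeps the hard-label rate when the privileged information is useless.
\item Under the conditions of Theorem~\ref{thm:oneway}, one-way transfer loses a polynomial factor for large $d^*$.
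\end{enumerate*}

Several questions remain.
Our learner is a theoretical construction, and its number of anchors is a very large constant.
We do not know whether a Gaussian process posterior that couples the teacher and the student attains the same rate.
We have not shown that the exponent in Theorem~\ref{thm:oneway} is attained.
Finally, the upper bound uses both $\beta\ge\alpha$ and the independence of the nuisance variable from the input, and we have not determined the rates without these conditions.

\appendix

\section{Proof of Lemma~\ref{lem:agree}}\label{app:agree}

By summing over coordinates, it suffices to treat scalar functions $F=g'(x^*)-h(x)$.
These are bounded by $2L$.
Let $p=\max\{d/\alpha,d^*/\beta\}$.
For $0<t\le2L$, their class has a $t/4$-net $\mathcal N_t$ in supremum norm with $\log|\mathcal N_t|\lesssim t^{-p}$~\cite[Theorem 2.7.1]{vw}.
Put
\[
t_0=n^{-1/p},\qquad \mathcal T=\{2^jt_0:j\ge0,\ 2^jt_0\le2L\},\qquad
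c_t=\log(n|\mathcal T||\mathcal N_t|).
\]
Write $P$ for the population law and $P_N$ for the empirical law of $D_1$, where $N=|D_1|$.

For any event $A$, Chernoff's bound gives $\Pr\{P_N(A)\le P(A)/2\}\le e^{-NP(A)/8}$.
Hence $P(A)\le2P_N(A)+8c_t/N$ except with probability $e^{-c_t}$.
Apply this to $A=\{|F'|>3t/4\}$ for all $t\in\mathcal T$ and $F'\in\mathcal N_t$.
With probability at least $1-1/n$, every $F$ and every $t\in\mathcal T$ then satisfy
\[
P(|F|>t)\le2P_N(|F|>t/2)+8c_t/N.
\]
Pointwise, we have
\[
F^2\le t_0^2+4\sum_{t\in\mathcal T}t^2\ind\{|F|>t\},\qquad
\sum_{t\in\mathcal T}t^2\ind\{|F|>t/2\}\le6F^2.
\]
Therefore
\[
PF^2\lesssim P_NF^2+t_0^2+\frac1n\sum_{t\in\mathcal T}t^{2-p}+\frac{\log n}{n}.
\]
The third term is $\lesssim t_0^{2-p}/n=t_0^2$ if $p>2$, and $\lesssim(\log n)/n$ if $p\le2$.
Since $t_0^2\le\omega_n$, the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

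\subsection{The teacher distorts the soft label invertibly}

For $s\in J$, define $\psi(s)=\E_u\,g'(\Gamma(s,u))$.
Composition and averaging give $\psi\in C^\beta(C)$.
Since $u$ is independent of $x$,
\[
\mu(x):=\E[g'(x^*)|x]=\psi(f_S(x)).
\]
As $\alpha\le\beta$, we have $\mu\in C^\alpha(C)$.

By Jensen's inequality, $\|\mu-f_S\|\le\delta_0$.
Put
\[
A=\sup_x|\mu(x)-f_S(x)|=\sup_{s\in J}|\psi(s)-s|
\]
and $\alpha'=\min\{\alpha,1\}$.
By H\"older continuity, $|\mu-f_S|\ge A/2$ on a set of probability $\gtrsim A^{d/\alpha'}$.
Hence $A^{2+d/\alpha'}\lesssim\delta_0^2$.

Let $\beta'=\min\{\beta,2\}$, and let $B\subset J$ be a ball of radius $1/L$.
For $s\in J$, $z\in B$ and $t\in(0,1]$, the point $s+t(z-s)$ lies in $J$.
Taylor's formula for $\psi-\mathrm{id}$ gives
$t|(D\psi(s)-I)(z-s)|\lesssim A+t^{\beta'}$.
Taking the difference for two antipodal points $z$, we obtain
\[
\|D\psi(s)-I\|_{\mathrm{op}}\lesssim A/t+t^{\beta'-1}.
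\]
Choose first $t$ and then $\delta_0$ small enough that the left side is at most $1/2$ on $J$.
By convexity of $J$,
\begin{equation}\label{eq:bilip}
|s-s'|\le2|\psi(s)-\psi(s')|\qquad(s,s'\in J).
\end{equation}

\subsection{Regression with small noise}\label{app:regression}

We define the estimator of Section~\ref{subsec:soft} and prove that
\begin{equation}\label{eq:regression}
\E\|\hat\mu-\mu\|^2\lesssim(\sigma^2/n)^\gamma+n^{-2\alpha/d}+(\log n)/n.
\end{equation}
We treat one coordinate, and may assume $\sigma\lesssim1$.
Let $V(x)$ be the conditional variance of the response, so that $\E V(x)\le\sigma^2$.
Split $D_2$ into two parts of $N=\lfloor|D_2|/2\rfloor$ examples, and work first with one part.

For a dyadic cube $Q$ of level $j$, with volume $|Q|=2^{-jd}$, let $p_Q$ list an orthonormal basis of the polynomials of degree less than $\alpha$ under the uniform probability on $Q$.
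By scaling, $|p_Q|\lesssim1$ on $Q$.
Put $G_Q=\sum_{x_i\in Q}p_Q(x_i)p_Q(x_i)^\top$.
Call $Q$ \textit{good} if all eigenvalues of $G_Q$ lie in $[N|Q|/(2L),\,2LN|Q|]$.
A good cube contains at most $2LN|Q|$ examples, because the constant $1$ is a polynomial of unit norm.
The eigenvalues of $\E G_Q$ lie in $[N|Q|/L,\,LN|Q|]$.
Bernstein's inequality for each of the boundedly many entries gives
\begin{equation}\label{eq:good}
\Pr(Q\text{ is not good})\lesssim e^{-cN|Q|}.
\end{equation}

For each $l\ge0$ with $2^{ld}\le N$, let $\hat\mu^{(l)}(x)$ be the least squares polynomial on the smallest good cube of level at most $l$ containing $x$.
Set it to zero if there is no such cube.
On a good cube of level $j$, decompose the response into a Taylor polynomial of $\mu$, a remainder of size $O(2^{-j\alpha})$, and noise.
Given the inputs, the mean squared error of the fit at any point of $Q$ is then
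\[
\lesssim2^{-2j\alpha}+(N|Q|)^{-2}\sum_{x_i\in Q}V(x_i).
\]
Integrate the second term over $Q$, take expectations, and sum over all cubes of all levels $j\le l$.
The total is $\lesssim\sum_{j\le l}\sigma^22^{jd}/N\lesssim\sigma^22^{ld}/N$.

A level $j<l$ is used at $x$ only if the cube of level $j+1$ containing $x$ is not good.
By~\eqref{eq:good}, the first term therefore contributes
\[
\lesssim2^{-2l\alpha}+\sum_{j<l}2^{-2j\alpha}\exp\big(-c2^{(l-j-1)d}\big)\lesssim2^{-2l\alpha}.
\]
The absence of a good cube contributes $O(e^{-cN})$, which is also $O(2^{-2l\alpha})$.
Thus
\[
\E\|\hat\mu^{(l)}-\mu\|^2\lesssim2^{-2l\alpha}+\sigma^22^{ld}/N.
\]
For the best admissible $l$, this is $\lesssim(\sigma^2/N)^\gamma+N^{-2\alpha/d}$.

Define $\hat\mu$ by FW regression on the span of these $O(\log n)$ estimators, using the other part of $D_2$, followed by clipping to $[-L,L]$.
Theorem~\ref{thm:fw} gives~\eqref{eq:regression}.

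\subsection{Undoing the distortion}

Put $F=\Phi\circ\chi$, so that $F\in C^\beta(C)$ on $J$.
For each cube $Q$ of the partition of $[-L,L]^r$, choose $s_Q\in J$ minimizing the distance from $\psi(s_Q)$ to $Q$.
Let $v_Q$ be the polynomial of degree less than $\beta$ for which $v_Q\circ\psi$ and $F$ have the same derivatives at $s_Q$ up to order $\lceil\beta\rceil-1$.
The chain rule determines it recursively, and its coefficients are bounded because $\|D\psi(s_Q)^{-1}\|_{\mathrm{op}}\le2$.
Taylor's formula on $J$ yields
\[
|v_Q(\psi(s))-F(s)|\lesssim|s-s_Q|^\beta\qquad(s\in J).
\]

Let $v\in\mathcal V$ equal $v_Q$ on each $Q$.
For $t\in Q$ and $s\in J$, the choice of $s_Q$ gives
$|\psi(s_Q)-t|\le|\psi(s)-t|+\operatorname{diam}Q$.
By~\eqref{eq:bilip}, $|s-s_Q|\lesssim|\psi(s)-t|+1/k$.
The polynomials $v_Q$ are uniformly Lipschitz on $[-L,L]^r$, all distances are bounded, and $\beta>1$.
Consequently,
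\[
|v(t)-F(s)|\lesssim|t-\psi(s)|+k^{-\beta}.
\]
Substitute $t=\hat\mu(x)$ and $s=f_S(x)$.
By (A4), $\|F\circ f_S-\eta\|\le\kappa$, and hence
\[
\|v\circ\hat\mu-\eta\|^2\lesssim\|\hat\mu-\mu\|^2+k^{-2\beta}+\kappa^2.
\]
Together with~\eqref{eq:regression}, this proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:hidden}}\label{app:hidden}

A random perturbation at the single scale $n^{-1/d^*}$ is shared by nearby examples, so a learner could cancel it by comparing them.
We therefore add finer scales, so that nearly every example has a random coefficient of its own.

\textit{The encoding.}
Let $j_0=\lfloor(\log_2n)/d^*\rfloor$ and $j_1=\lfloor\log_2(1/\varepsilon)\rfloor$.
Since $n^{1/d^*}\le1/\sigma\le1/\varepsilon$, we have $j_0\le j_1$.
Fix a smooth $\vartheta:\R^{d^*}\to[0,1]$ equal to $1$ on $[-2,2]^{d^*}$ and supported in $(-3,3)^{d^*}$.
With independent $\xi_{j,k}\sim\lambda$, put
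\[
b(z)=\sum_{j=j_0}^{j_1}a_j\sum_{k\in\mathbb Z^{d^*}}\xi_{j,k}\,\vartheta(2^jz-k),
\qquad a_j=\frac{c_12^{-j\beta}}{(j-j_0+1)^2}.
\]
The bumps of each level have bounded overlap, and $\sum_ja_j2^{j\beta}\lesssim c_1$.
Hence $b$, and every sum of a subset of its terms, lies in $C^\beta(Cc_1)$.
Choose the constant $c_1$ small enough that these sums are $1$-Lipschitz and $|b|\le1/2$.

Let $u$ be uniform on $[-\frac12,\frac12]^{d^*-r}$, and set
\[
z=(s,u),\qquad x^*=z+b(z)e_1.
\]
For small $c_1$, this encoding and the first $r$ coordinates of its inverse lie in $C^\beta(2)$ on their domains.
Thus (A3) holds with $\tau=0$.

\textit{Private coefficients.}
The points $\bar z_i=(f_0(x_i),u_i)$ are independent and uniform on a unit cube.
Under every $w$, we have $|z_i-\bar z_i|_\infty\le\varepsilon$.
Let $j(i)$ be the smallest $j\in[j_0,j_1]$ such that
$|\bar z_l-\bar z_i|_\infty\ge5\cdot2^{-j}$ for all $l\ne i$, and put $j(i)=\infty$ if there is none.
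A union bound gives, for $j_0\le j\le j_1$,
\begin{equation}\label{eq:isolation}
\Pr(j(i)>j\mid x_i,u_i)\le n(10\cdot2^{-j})^{d^*}\lesssim2^{-(j-j_0)d^*}.
\end{equation}

If $j=j(i)$ is finite, let $k(i)$ be a lattice point nearest to $2^j\bar z_i$.
Since $2^j\varepsilon\le1$, under every $w$,
\[
|2^jz_i-k(i)|_\infty\le\tfrac32,\qquad
|2^jz_l-k(i)|_\infty\ge\tfrac72\quad(l\ne i).
\]
The corresponding bump equals $1$ at $z_i$ and vanishes at every other example.
We call $\xi_{j(i),k(i)}$ the private coefficient of example $i$.
Different examples have different private coefficients.

\textit{Comparing neighbors.}
Let $w,w'$ differ on the cube $Q$.
Condition on all $(x_i,u_i)$, whose law does not depend on $w$, and put $I=\{i:x_i\in Q\}$.
If $j(i)=\infty$ for some $i\in I$, bound the conditional $H^2$ by $2$.

Otherwise, condition also on all coefficients except the private coefficients of the examples in $I$.
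The examples outside $I$ now have the same law under $w$ and $w'$.
For $i\in I$, the last $d^*-1$ coordinates of $x_i^*$ are fixed and agree under $w$ and $w'$.
The first coordinate is
\[
e_1^\top z_i+\tilde b(z_i)+a_{j(i)}\xi_{j(i),k(i)},
\]
where $\tilde b$ is the sum of the conditioned terms.
These coordinates and the hard labels are conditionally independent.
Since $\tilde b$ is $1$-Lipschitz, replacing $w$ by $w'$ shifts each such coordinate by at most $2\varepsilon$.
By~\eqref{eq:shift}, example $i$ contributes $O(\varepsilon^2/a_{j(i)}^2)$ to the conditional $H^2$, including its hard label.

By joint convexity, the averaged sample laws satisfy
\[
H^2\lesssim\sum_{i=1}^n\E\Big[\ind\{x_i\in Q\}
\Big(\frac{\varepsilon^2}{a_{j(i)}^2}\ind\{j(i)<\infty\}+\ind\{j(i)=\infty\}\Big)\Big].
\]
Given $(x_i,u_i)$, the first term in parentheses has expectation
\[
\lesssim\varepsilon^22^{2j_0\beta}\sum_{l\ge0}(l+1)^42^{l(2\beta-d^*)}\lesssim\frac{\varepsilon^2}{\sigma^2},
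\]
by~\eqref{eq:isolation} and $2\beta<d^*$.
By~\eqref{eq:isolation} with $j=j_1$, the second has expectation
\[
\lesssim n\varepsilon^{d^*}\le(\varepsilon/\sigma)^{d^*}\le\varepsilon^2/\sigma^2,
\]
because $n^{1/d^*}\le1/\sigma$, $\varepsilon\le\sigma$ and $d^*>2$.
Finally, $\Pr(x_i\in Q)=K^{-d}$, so $H^2\lesssim nK^{-d}\varepsilon^2/\sigma^2$. \qed

\end{document}
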